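\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{fullpage}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\proofstart}{\noindent{\bf Proof\hspace{2em}}}
\newcommand{\proofend}{\hspace*{\fill}\mbox{$\Box$}\medskip}
\newcommand{\E}{\mathbf{E}}
\def\Pr{\mathbf{Pr}}

\begin{document}

\title{Chains-into-Bins Processes without Layered Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a {\em balls-into-bins process}, a few random choices per ball are
enough to keep every bin lightly loaded. In the {\em chains-into-bins}
process, $m$ chains arrive one by one, and each needs $\ell\le n$
consecutive bins on a cycle of $n$ bins. A chain samples $d$ positions and
takes the one whose fullest bin is least loaded. Batu, Berenbrink and Cooper
proved that, for fixed $d\ge2$, $m\le n$ and
$1/(2e)\le m\ell/n=o((\ln\ln m)^{1/2})$, the maximum load is at most
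$(\ln\ln m)/\ln d+O((m\ell/n)^2)$ with probability
$1-O((\ln m)^d/m^{d-1})$. We give a short, self-contained proof of their
theorem, in which the layered induction is replaced by one application of
Markov's inequality. For fixed $d\ge2$ and large $m$, the same argument
bounds the maximum load by $(\ln\ln m)/\ln d+O(1+m\ell/n)$ with probability
at least $1-m^{-d}$, with no restriction on $m\ell/n$.
\end{abstract}

\section{Introduction}

{\em Balls-into-bins processes} are a basic model of randomized load
balancing. Balls stand for jobs, bins stand for servers, and an allocation is
judged by its {\em maximum load}, the number of balls in the fullest bin. In
the process GREEDY[$d$] of Azar et al.~\cite{ABKU99}, each ball samples $d$
bins independently and uniformly at random (i.u.r.) and joins the least
loaded one. For $n$ balls, $n$ bins and fixed $d\ge2$, the maximum load is
$(\ln\ln n)/\ln d+O(1)$ with high probability.

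Batu, Berenbrink and Cooper~\cite{BBC} extended this bound to jobs that need
several adjacent servers, such as data items striped over a disk array. In
their {\em chains-into-bins} problem there are $m$ chains, and each occupies
$\ell$ consecutive bins. Let $\alpha=m\ell/n$ be the average load. For fixed
$d\ge2$, $m\le n$ and $1/(2e)\le\alpha=o((\ln\ln m)^{1/2})$, they show that
the greedy rule has maximum load at most $(\ln\ln m)/\ln d+O(\alpha^2)$ with
probability $1-O((\ln m)^d/m^{d-1})$.

In this paper we give a simpler proof of their theorem. We charge each chain
an amount that grows with the load it meets. The charges are chosen so that
the total is at most $4m$, except with probability $m^{-d}$, while the chains
passing through one overloaded bin would alone be charged more than $4m$. A
few more lines improve $O(\alpha^2)$ to $O(1+\alpha)$, for fixed $d\ge2$,
large $m$ and all $\ell\le n$.

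\paragraph{Comparison with layered induction.}
The proof in~\cite{BBC} follows one random variable for each load level. It
needs a counting lemma to start the induction. At each level it dominates a
dependent sum by a binomial variable, applies a Chernoff bound, and removes
the conditioning on the level below. Two further probability estimates handle
the top levels, where that Chernoff bound is too weak. Our proof follows a
single random variable, the total charge, and estimates a single probability.
It has no stochastic domination, no bad event for each level, and no union
bound. What remains of the levels is a lower bound on one deterministic
sequence.

\subsection{Related Work}

Layered induction was introduced by Azar et al.~\cite{ABKU99}. The other
classical approaches to GREEDY[$d$] are witness trees, as in
V\"ocking~\cite{Voc03}, and differential equations; see the
survey~\cite{MRS01}. Berenbrink et al.~\cite{BCSV06} treat the case of many
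more balls than bins. For chains, Sanders and V\"ocking~\cite{SV02} study a
continuous version with $d=1$. The closest work to ours is~\cite{BBC}, and we
know of no other proof of its main theorem. From it we take the idea of
measuring a starting position by the fullest bin that the chain would cover,
and the observation that one chain affects fewer than $2\ell$ positions.

Costs that grow quickly with the load are a standard device in online load
balancing; see Aspnes et al.~\cite{AAFPW97}. Peres, Talwar and
Wieder~\cite{PTW10} analyze balanced allocations with an exponential
potential, which gives logarithmic bounds. To reach a doubly logarithmic
bound, Talwar and Wieder~\cite{TW13} use that potential as the base case of a
layered induction. Los and Sauerwald~\cite{LS22} run a layered induction over
a family of super-exponential potentials. Our total charge plays the role of
a potential, and we bound it by the usual exponential moment method with a
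stopping rule. The ingredient that we have not seen elsewhere is the
recursive choice of charges in~\eqref{charges}, which lets one such bound
cover all levels at once.

\section{Model and Results}\label{model}

The $n$ bins lie on a cycle, and $1\le\ell\le n$. The {\em window} at
position $x$ consists of the bins $x,x+1,\ldots,x+\ell-1$, taken modulo $n$.
Its {\em height} is the largest load of any of its bins. All bins start
empty. At each step $t=1,\ldots,m$, the process GREEDY\_CHAINS[$d,\ell$]
samples $d$ of the $n$ windows i.u.r.\ and allocates chain $t$ to a sampled
window of least height. This adds one ball to each bin of that window. Ties
are broken arbitrarily.

Throughout, $\log$ is the logarithm to base $2$, and
\[
\alpha=\frac{m\ell}{n},\qquad K=\lceil 8\alpha\rceil .
\]
Our main result is the following explicit bound, which we prove in
Section~\ref{analysis}.

\begin{theorem}\label{main}
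Let $d\ge2$, $m\ge3$ and $1\le\ell\le n$, and assume $Kd\log m\le m^{1/4}$.
With probability at least $1-m^{-d}$, the maximum load of
GREEDY\_CHAINS[$d,\ell$] is at most
\[
\frac{\ln\ln m}{\ln d}+4K^2+16 .
\]
\end{theorem}

This implies Theorem~1 of~\cite{BBC}, as stated in the introduction. Indeed,
if $d$ is fixed and $\alpha=o((\ln\ln m)^{1/2})$, then $\ell\le n$ and
$Kd\log m\le m^{1/4}$ hold for all large $m$. If also $\alpha\ge1/(2e)$, then
$4K^2+16=O(\alpha^2)$. Finally, $m^{-d}\le(\ln m)^d/m^{d-1}$. (A remark at
the end of Section~\ref{analysis} shows that $d$ need not be fixed for this
deduction.)

The next theorem, proved in Section~\ref{linear}, puts no condition on
$\alpha$. Its dependence on $\alpha$ is optimal up to a constant factor,
because some bin always has load at least $\alpha$.

\begin{theorem}\label{lin}
Let $d\ge2$, $m\ge3$ and $1\le\ell\le n$, and assume $d\log m\le m^{1/2}$.
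With probability at least $1-m^{-d}$, the maximum load of
GREEDY\_CHAINS[$d,\ell$] is at most
\[
\frac{\ln\ln m}{\ln d}+5K+17 .
\]
\end{theorem}

\section{Analysis of GREEDY\_CHAINS[$d,\ell$]}\label{analysis}

In this section we prove Theorem~\ref{main}. We use the following notation.

\begin{itemize}
\item Let $\delta=(d\log m)/m$, and note that $\delta\ge1/m$. Define two
increasing sequences by $w_0=0$ and
\begin{equation}\label{charges}
c_i=1+\frac1\delta\log\left(1+\delta\,(w_i/K)^d\right),
\qquad w_{i+1}=w_i+c_i .
\end{equation}

\item A chain is {\em charged} $c_i$ if the window that it takes has height
$i$ just before the allocation. Let $C_t$ be the total charge of the first
$t$ chains.

\item A window of height $i$ has {\em weight} $w_i$.
\end{itemize}

Think of $c_i$ as roughly $1+(w_i/K)^d$. The logarithm damps the largest
charges, and makes $2^{\delta c_i}$ a linear function of $(w_i/K)^d$.

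A chain that raises the load of a bin from $j$ to $j+1$ takes a window of
height at least $j$, so it is charged at least $c_j$. The chains through a
bin of load $i$ have therefore been charged at least
$c_0+\cdots+c_{i-1}=w_i$. Hence, at all times,
\begin{equation}\label{paid}
\mbox{\em the weight of a window is at most the total charge of the chains
that meet it.}
\end{equation}

\begin{lemma}\label{total}
$\Pr(C_m>4m)\le m^{-d}$.
\end{lemma}

\proofstart
Fix any outcome of the first $t-1$ steps with $C_{t-1}\le4m$. Each chain
meets fewer than $2\ell$ windows, so by~\eqref{paid} the average weight of
the $n$ windows is at most $2\ell\cdot4m/n\le K$. Let $W_1,\ldots,W_d$ be the
weights of the windows sampled by chain $t$, and let $h$ be the height of the
one it takes. Then $w_h=\min_j W_j$, so $w_h^d\le W_1\cdots W_d$. The $W_j$
are independent and have mean at most $K$. Thus $\E[(w_h/K)^d]\le1$, and
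\[
\E\left[2^{\delta c_h}\right]
=2^\delta\,\E\left[1+\delta\,(w_h/K)^d\right]
\le2^\delta(1+\delta)\le8^\delta .
\]
Now stop charging as soon as the total exceeds $4m$, and let $C$ be the final
total. Given the past, each step multiplies the expectation of
$2^{\delta\cdot\mathrm{total}}$ by at most $8^\delta$ before we stop, and by
$1$ afterwards. So $\E[2^{\delta C}]\le8^{\delta m}$, and Markov's inequality
gives
\[
\Pr(C_m>4m)=\Pr(C>4m)\le\frac{8^{\delta m}}{2^{4\delta m}}
=2^{-\delta m}=m^{-d}.
\]
\proofend

It remains to see when the sequence $w_i$ passes $4m$. Let $k=4K^2$ and
$r=\lceil(\ln\ln m)/\ln d\rceil$, so that $4^{d^r}\ge m$.

\begin{lemma}\label{growth}
If $Kd\log m\le m^{1/4}$, then $w_{k+r+16}>4m$.
\end{lemma}

\proofstart
Since $c_i\ge1$, we have $w_k\ge4K^2$. Since $\log(1+y)\ge\min\{y,1\}$ for
$y\ge0$, we also have
\begin{equation}\label{lower}
w_{i+1}\ge c_i\ge\min\left\{(w_i/K)^d,\;1/\delta\right\}.
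\end{equation}
So, as long as $w_{i+1}<1/\delta$, we get
$w_{i+1}/K^2\ge w_i^d/K^{d+2}\ge(w_i/K^2)^d$. If $w_{k+r}<1/\delta$, then $r$
applications of this give $w_{k+r}\ge4^{d^r}\ge m\ge1/\delta$, a
contradiction. Hence $w_{k+r}\ge1/\delta\ge Km^{3/4}$.

For $i\ge k+r$ we now have $\delta(w_i/K)^d\ge m^{3d/4-1}\ge m^{d/4}$, and so
$c_i>(d\log m)/(4\delta)=m/4$. Sixteen such terms add up to more than $4m$.
\proofend

To finish the proof of Theorem~\ref{main}, let $L$ be the final maximum load.
By~\eqref{paid}, $w_L\le C_m$. By Lemma~\ref{total}, $w_L\le4m$ with
probability at least $1-m^{-d}$. In that case Lemma~\ref{growth} gives
$L\le k+r+15\le(\ln\ln m)/\ln d+4K^2+16$.
\proofend

\paragraph{Remark.}
Theorem~\ref{main} also holds for every $d\ge2$ if its assumption
$Kd\log m\le m^{1/4}$ is replaced by $K(\log m)^2\le m^{1/4}$. For
$d\le\log m$ there is nothing new to prove. For $d>\log m$ we have
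$\delta(w_k/K)^d\ge4^d/m\ge2^d$, so
$w_{k+r}\ge c_k\ge d/\delta=m/\log m\ge Km^{3/4}$. The second paragraph of
the proof of Lemma~\ref{growth} needs only this bound, and Lemma~\ref{total}
uses neither assumption.

\section{Arbitrary Average Load}\label{linear}

In this section we prove Theorem~\ref{lin}. The charges and Lemma~\ref{total}
are unchanged. We only estimate the sequence $w_i$ more carefully, and show
that $w_{5K+r+17}>4m$. As before, this gives $L\le5K+r+16$ with probability
at least $1-m^{-d}$, which proves the theorem.

Let $a=4K+1+r$. We claim that $(w_a/K)^d\ge1/\delta$. Suppose not.
Then~\eqref{lower} gives $c_i\ge(w_i/K)^d$ for all $i\le a$. Within this
range, once $w_i\ge2^jK$ each step adds at least $4^j$, so
$\lceil K/2^j\rceil$ more steps reach $2^{j+1}K$. Since $w_K\ge K$ and
$\sum_{j=0}^{K}\lceil K/2^j\rceil\le3K+1$, we obtain
$w_{4K+1}\ge2^{K+1}K\ge4K^2$. Applying $w_{i+1}/K^2\ge(w_i/K^2)^d$ for $r$
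more steps gives $w_a\ge K^2m$. Then $(w_a/K)^d\ge m\ge1/\delta$, a
contradiction.

By the claim and~\eqref{lower}, $c_i\ge1/\delta$ for all $i\ge a$, so
$w_{a+K}\ge K/\delta$. The assumption of the theorem says that
$\delta\le m^{-1/2}$. For $i\ge a+K$ it follows that
\[
\delta(w_i/K)^d\ge\delta^{1-d}\ge m^{(d-1)/2}\ge m^{d/4},
\]
and so $c_i>m/4$. Hence $w_{a+K+16}>4m$, as required.
\proofend

\section{Conclusions and Open Problems}

We have shown that, for fixed $d\ge2$, large $m$ and $\ell\le n$, the maximum
load of GREEDY\_CHAINS[$d,\ell$] is at most $(\ln\ln m)/\ln d+O(1+m\ell/n)$
with probability at least $1-m^{-d}$. The case $\ell=1$, $m=n$ is the upper
bound of Azar et al.~\cite{ABKU99}.

We have not tried to optimize the constants. For $\ell=1$, the average load
enters the maximum load with coefficient $1$~\cite{BCSV06}. Our argument
loses a constant factor here, and it would be interesting to know the right
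coefficient for long chains. Batu, Berenbrink and Cooper also ask about a
version of V\"ocking's ALWAYS-GO-LEFT protocol for chains. We do not know
whether a suitable choice of charges answers that question.

\end{document}
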